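# A short convergence proof for Broyden's method when its updates invert regularly continuous divided differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the semi-local convergence theorem of Argyros and George for the inverse free Broyden's method (BM), using one elementary lemma and one induction. The original proof tacitly assumes that the updates invert the selected divided differences and that the domain is large enough to contain the iterates. We state both assumptions and obtain all the conclusions with the same constants, except for the convergence of the updates in a boundary case where the limiting divided difference is singular. Examples show that the theorem is false without each of these three qualifications. We also give an explicit sufficient condition for its scalar hypothesis.

*AMS Mathematics Subject Classification (2010):* 65J15; 47J05; 49M15

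*Key words and phrases:* Broyden's method; secant method; semi-local convergence; regularly continuous divided differences

## 1. Introduction

Let $\mathcal B_1,\mathcal B_2$ be Hilbert spaces, let $\Omega\subseteq\mathcal B_1$, and let $F:\Omega\to\mathcal B_2$ be continuous. We look for a locally unique solution $x^\star$ of

$$F(x)=0. \tag{1.1}$$

The inverse free method of Broyden [3], abbreviated BM, is

$$x_{n+1}=x_n-A_nF(x_n),\quad y_n=F(x_{n+1})-F(x_n),\quad A_{n+1}=A_n-\frac{A_nF(x_{n+1})\langle y_n,\cdot\rangle}{\langle y_n,y_n\rangle}. \tag{1.2}$$

It starts from $A_0=[x_0,x_{-1};F]^{-1}$, the inverse of a divided difference (dd) of $F$.

Galperin analysed the secant method [5] and BM [6] for regularly continuous dd. Argyros and George [1, 2] refined the analysis with a center modulus and a restricted domain. Their main result is [2, Theorem 4.4]. Its proof, adapted from [6], first derives one-step bounds in terms of a truncated increment function of two variables. It then shows that a map on triples is monotone, compares two sequences of triples, and quotes a lemma on an invariant of that map.

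Our proof needs none of these devices. It rests on Lemma 2.2, whose conclusion at one iterate contains its own hypothesis at the next. The theorem then follows by the classical majorant induction known from the Lipschitz theory of the secant method (see [8]).

The theorem is false as literally printed, and we prove it with the following three qualifications.

1. The updates must invert the selected dd:
$$A_n[x_n,x_{n-1};F]=I\quad\text{for each }n\ge0. \tag{1.3}$$
This identity is used in [2], in (3.5), in (3.11) and in the proof of Lemma 3.4(c). Since $A_{n+1}y_n=x_{n+1}-x_n$, it is automatic in dimension one. In general it is a real restriction, which makes BM the secant method for the selected dd. Without it, BM can stall at a point that is not a solution (Example 4.2).
2. The iterates and their limit must lie in the set where the dd is regularly continuous. This is taken for granted in [2], and we ensure it by the usual inclusion of a ball (see Example 4.3).
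3. The assertion that $A_n$ tends to an inverse of $[x^\star,x^\star;F]$ can fail in the boundary case $2t_\infty=a_0$ of Section 3 (Example 4.3). We determine exactly when it holds.

Section 2 contains the definitions and the lemma. The theorem is proved in Section 3. Section 4 gives explicit convergence conditions and the examples.

## 2. Preliminaries: regular continuity of dd

In Sections 2 and 3 it is enough that $\mathcal B_1,\mathcal B_2$ be Banach spaces, except where (1.2) is mentioned. Open and closed balls are written $U(z,R)$ and $\bar U(z,R)$. Let $\mathcal N$ be the class of continuous, strictly increasing, concave functions $v:[0,\infty)\to[0,\infty)$ with $v(0)=0$.

We fix a dd of $F$. This means that for all $x,y\in\Omega$ we select a bounded linear operator $[x,y]=[x,y;F]$ such that
$$[x,y](x-y)=F(x)-F(y).$$

**Definition 2.1** ([2, 5, 6]). For $v\in\mathcal N$ and $x,y,z,z'\in\Omega$, put
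$$\mu=\min\{\|[x,y]\|,\|[z,z']\|\},\qquad e=\|[x,y]-[z,z']\|,$$
and consider the inequality
$$v^{-1}(\mu+e)-v^{-1}(\mu)\le\|x-z\|+\|y-z'\|. \tag{2.1}$$
The dd is *$w$-regularly continuous on* $\Omega_0\subseteq\Omega$ if (2.1) holds with $v=w$ for all $x,y,z,z'\in\Omega_0$. It is *$w_0$-center regularly continuous on* $\Omega$ if (2.1) holds with $v=w_0$ and $(z,z')=(x_0,x_{-1})$ for all $x,y\in\Omega$.

The next lemma combines two estimates that go back to Galperin (compare [2, Lemma 2.6 and (3.7)]). We obtain them together, and we state them in terms of bounds $\rho,\sigma$ instead of exact norms and distances. This is what removes the need for a later comparison argument.

**Lemma 2.2.** *Suppose that (2.1) holds, and that*
$$\|[z,z']\|\ge v(\rho+\|z-z'\|),\qquad \|x-z\|+\|y-z\|\le\sigma\le\rho .$$
*Then*
$$\|[x,y]\|\ge v(\rho-\sigma),\qquad \|[x,y]-[z,z']\|\le v(\rho+\|z-z'\|)-v(\rho-\sigma).$$

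*Proof.* Put $p=v^{-1}(\mu)$ and $d=\sigma+\|z-z'\|$. The right side of (2.1) is at most $d$, so
$$v(\rho-\sigma+d)\le\|[z,z']\|\le\mu+e\le v(p+d).$$
Hence $p\ge\rho-\sigma$, which gives the first estimate. The increments of a concave function do not increase, so
$$e\le v(p+d)-v(p)\le v(\rho-\sigma+d)-v(\rho-\sigma).\qquad\square$$

We also use the Banach lemma: if $D$ is invertible and $\|T-D\|\le\|D^{-1}\|^{-1}-\eta$ with $\eta>0$, then $T$ is invertible and $\|T^{-1}\|\le1/\eta$.

## 3. Semi-local convergence of BM

Let $w,w_0\in\mathcal N$ and $a,a_0,\gamma_0,\delta_0\ge0$. The scalar iteration of [2, (3.13)] starts at $t_0=0$ and reads
$$t_{n+1}=t_n+\delta_n,\qquad\gamma_{n+1}=\delta_n,\qquad
\delta_{n+1}=\delta_n\,\frac{w(a-2t_n+\gamma_n)-w(a-2t_n-\delta_n)}{w_0(a_0-2t_n-\delta_n)}. \tag{3.1}$$
We require only that it be well defined, that is,
$$2t_n+\delta_n\le a\quad\text{and}\quad 2t_n+\delta_n<a_0\qquad\text{for each }n\ge0. \tag{3.2}$$
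Then $\delta_n\ge0$ for all $n$, so $\{t_n\}$ is nondecreasing and has a limit $t_\infty\le\frac12\min\{a,a_0\}$.

**Theorem 3.1.** *Let the dd be $w_0$-center regularly continuous on $\Omega$ and $w$-regularly continuous on $\Omega_0\subseteq\Omega$. Suppose that $A_0=[x_0,x_{-1}]^{-1}$ exists, that*
$$w(a+\|x_0-x_{-1}\|)\le\|A_0\|^{-1},\qquad w_0(a_0+\|x_0-x_{-1}\|)\le\|A_0\|^{-1}, \tag{3.3}$$
$$\|x_0-x_{-1}\|\le\gamma_0,\qquad\|A_0F(x_0)\|\le\delta_0, \tag{3.4}$$
*that (3.2) holds, and that $\Omega_0$ contains $x_{-1}$ and $\bar U(x_0,t_\infty)$. Then:*

*(a) $(t_n,\gamma_n,\delta_n)\to(t_\infty,0,0)$.*

*(b) The relations $x_{n+1}=x_n-A_nF(x_n)$ and (1.3) determine a unique infinite sequence $(x_n,A_n)$, so any run of BM satisfying (1.3) follows this sequence. The points $x_n$ converge to a solution $x^\star$ of (1.1). The operators $A_n$ converge in norm if and only if $[x^\star,x^\star]$ is invertible, and their limit then satisfies $A_\infty[x^\star,x^\star]=I$. This is always the case when $2t_\infty<a_0$.*

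*(c) Equation (1.1) has no solution other than $x^\star$ in $\Omega\cap U(x_0,a_0-t_\infty)$.*

*(d) Put $\Delta_n=\|x^\star-x_n\|$. For each $n\ge0$,*
$$\|x_n-x_0\|\le t_n,\qquad\Delta_n\le t_\infty-t_n,$$
$$\|F(x_{n+1})\|\le\delta_n\big(w(a-2t_n+\gamma_n)-w(a-2t_n-\delta_n)\big), \tag{3.5}$$
*and for each $n\ge1$,*
$$\|I-A_n[x^\star,x^\star]\|\le\frac{w(a-2t_n+\gamma_n)-w(a-2t_\infty)}{w_0(a_0-2t_n+\gamma_n)}, \tag{3.6}$$
$$\Delta_{n+1}\le\Delta_n\,\frac{w(a-2t_n+\gamma_n)-w(a-t_n-t_\infty)}{w_0(a_0-2t_n+\gamma_n)}. \tag{3.7}$$

*Proof.* Part (a) holds because $\gamma_{n+1}=\delta_n=t_{n+1}-t_n$.

Write $D_n=[x_n,x_{n-1}]$. Since $\|D_0\|\ge\|A_0\|^{-1}$, condition (3.3) lets us apply Lemma 2.2 with $v=w_0$, $(z,z')=(x_0,x_{-1})$ and $\rho=a_0$. It gives $\|[x,y]-D_0\|\le\|A_0\|^{-1}-w_0(a_0-\sigma)$. By the Banach lemma, $[x,y]$ is invertible and
$$\|[x,y]^{-1}\|\le\frac1{w_0(a_0-\sigma)}\quad\text{if }x,y\in\Omega,\ \ \|x-x_0\|+\|y-x_0\|\le\sigma<a_0. \tag{3.8}$$

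We show by induction that $x_{n-1},x_n\in\Omega_0$, that $A_n=D_n^{-1}$ exists, and that
$$\begin{gathered}\|x_n-x_0\|\le t_n,\qquad\|x_n-x_{n-1}\|\le\gamma_n,\qquad\|x_{n+1}-x_n\|\le\delta_n,\\ \|D_n\|\ge w(a-2t_n+\|x_n-x_{n-1}\|).\end{gathered} \tag{3.9}$$
For $n=0$ this follows from the hypotheses. Assume it for $n$. Lemma 2.2 with $v=w$, $(z,z')=(x_n,x_{n-1})$ and $\rho=a-2t_n$ gives
$$\|[x,y]\|\ge w(a-2t_n-\sigma),\qquad\|[x,y]-D_n\|\le w(a-2t_n+\gamma_n)-w(a-2t_n-\sigma) \tag{3.10}$$
whenever $x,y\in\Omega_0$ and $\|x-x_n\|+\|y-x_n\|\le\sigma\le a-2t_n$.

The first two inequalities of (3.9) for $n+1$ are immediate, and so $x_{n+1}\in\Omega_0$. Take $(x,y)=(x_{n+1},x_n)$ and $\sigma=\delta_n$ in (3.10). Since $a-2t_n-\delta_n=a-2t_{n+1}+\gamma_{n+1}$, the first estimate gives the fourth inequality of (3.9) for $n+1$. The second gives (3.5), because
$$F(x_{n+1})=F(x_n)+D_{n+1}(x_{n+1}-x_n)=(D_{n+1}-D_n)(x_{n+1}-x_n).$$
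By (3.8) with $\sigma=2t_n+\delta_n$, the inverse $A_{n+1}=D_{n+1}^{-1}$ exists and
$$\|A_{n+1}\|\le\frac1{w_0(a_0-2t_n-\delta_n)}=\frac1{w_0(a_0-2t_{n+1}+\gamma_{n+1})}. \tag{3.11}$$
Multiplying (3.5) by (3.11) yields $\|x_{n+2}-x_{n+1}\|\le\delta_{n+1}$, which closes the induction.

Since $\sum\delta_n=t_\infty$, the points $x_n$ converge to some $x^\star\in\bar U(x_0,t_\infty)$, with $\Delta_n\le t_\infty-t_n$. By (3.10) with $\sigma=2(t_\infty-t_n)$,
$$\|[x^\star,x^\star]-D_n\|\le w(a-2t_n+\gamma_n)-w(a-2t_\infty)\longrightarrow0 .$$
Together with (3.11), this proves (3.6). It also shows that $F(x_n)=D_n(x_n-x_{n+1})\to0$, so $F(x^\star)=0$. Consequently
$$x_{n+1}-x^\star=A_n\big(D_n-[x_n,x^\star]\big)(x_n-x^\star),$$
and (3.7) follows from (3.11) and from (3.10) with $\sigma=t_\infty-t_n$.

If $[x^\star,x^\star]$ is invertible, then $A_n\to[x^\star,x^\star]^{-1}$ by continuity of inversion. Conversely, a norm limit of $A_n=D_n^{-1}$ is a two-sided inverse of $[x^\star,x^\star]$. When $2t_\infty<a_0$, invertibility follows from (3.8).

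Finally, let $u\in\Omega\cap U(x_0,a_0-t_\infty)$ solve (1.1). Then $[u,x^\star]$ is invertible by (3.8), and $[u,x^\star](u-x^\star)=0$. Hence $u=x^\star$. $\square$

**Remark 3.2.** (a) The scalar hypothesis of [2] appears in two forms, and each implies (3.2). In Lemma 3.4 there, it is $2t_n+\delta_n<a$ for all $n$, with $a\le a_0$. In Theorem 4.4 it says that the zero of the function $t_n\mapsto\delta_nw(a-2t_n+\gamma_n)$ is at most $a/2$. That function is built on the sequence (3.1), so it presupposes (3.2), and its zero is the limit $t_\infty$. The assumptions $a\le a_0$ and $w_0\le w$ of [2] are not needed.

(b) The set $\Omega_0$ may be $\Omega$ or the restricted domain of [2]. The inclusion of the ball is used only to place the iterates and their limit in $\Omega_0$, and one may assume that instead.

(c) Under (1.3) we have $y_n=-D_{n+1}A_nF(x_n)$. So the denominator in (1.2) vanishes only when $F(x_n)=0$, and BM then stops at $x_n=x^\star$.

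## 4. Applications

We first give a sufficient condition for (3.2) that involves only the initial data. The use of the integrated modulus as a majorant function comes from the theory of Newton's method under regular smoothness [7, 9].

**Lemma 4.1.** *Let $0<a\le a_0$ and $w(a-s)\le w_0(a_0-s)$ for $0\le s\le a$. Suppose that*
$$2\delta_0\,w(a+\gamma_0)\le\int_0^aw(s)\,ds. \tag{4.1}$$
*Then (3.2) holds and $t_\infty\le\tau$, where $\tau$ is the unique zero in $[0,a/2]$ of*
$$f(t)=\delta_0\,w(a+\gamma_0)-\int_0^tw(a-2s)\,ds .$$
*If $w_0=w$ is linear and $a_0=a$, then $t_\infty=\tau$.*

*Proof.* The function $f$ is strictly decreasing and $f(0)\ge0\ge f(a/2)$, so $\tau$ exists. The case $\delta_0=0$ is trivial, so let $\delta_0>0$. Put $r_n=\delta_nw(a-2t_n+\gamma_n)$. We claim that $t_n<\tau$ and $r_n\le f(t_n)$. This is true for $n=0$. If it is true for $n$, then
$$\delta_nw(a-2t_n)\le r_n\le\int_{t_n}^{\tau}w(a-2s)\,ds<(\tau-t_n)\,w(a-2t_n).$$
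Hence $t_{n+1}<\tau$ and $2t_n+\delta_n<a\le a_0$. The midpoint rule bounds the integral of a concave function from above, so (3.1) gives
$$r_{n+1}\le r_n-\delta_nw(a-2t_n-\delta_n)\le f(t_n)-\int_{t_n}^{t_{n+1}}w(a-2s)\,ds=f(t_{n+1}).$$
This proves the claim. If $w_0=w$ is linear and $a_0=a$, equality holds throughout the last display, and so $f(t_\infty)=\lim r_n=0$. $\square$

### Case 1: Lipschitz continuous dd

Let the dd have modulus $w(t)=ct$ and center modulus $c_0t$, where $0<c_0\le c$, and let $a>0$. Then (4.1) becomes
$$4\delta_0(a+\gamma_0)\le a^2, \tag{4.2}$$
which is the condition of [2, Theorem 4.2]. The choice $w_0=w$, $a_0=a$ is admissible, and it gives the existence and uniqueness radii of that theorem:
$$t_\infty=\tfrac12\Big(a-\sqrt{a^2-4\delta_0(a+\gamma_0)}\Big),\qquad a-t_\infty=\tfrac12\Big(a+\sqrt{a^2-4\delta_0(a+\gamma_0)}\Big).$$
One may also take $w_0(t)=c_0t$ and $a_0=(c_0\|A_0\|)^{-1}-\|x_0-x_{-1}\|$. By (3.3), $a_0\ge a$ and
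$$w_0(a_0-s)=\|A_0\|^{-1}-c_0(\|x_0-x_{-1}\|+s)\ge c(a-s)\qquad(0\le s\le a).$$
So (4.2) implies (3.2) for this choice as well, and Theorem 3.1 gives error bounds in terms of both constants.

### Case 2: Nonlinear moduli

For every $w\in\mathcal N$, with $w_0=w$ and $a_0=a>0$, the single inequality (4.1) implies (3.2). For example, if $w(t)=ct^p$ with $0<p\le1$, it reads
$$2(1+p)\,\delta_0\,(a+\gamma_0)^p\le a^{1+p}.$$

### Necessity of the qualifications

It is known that Broyden matrices need not converge to the derivative at the solution (see [4, Chapter 8] for Broyden's first update). The next example shows that, without (1.3), the hypotheses of [2, Theorems 4.2 and 4.4] do not even make $x_n$ approach a solution.

**Example 4.2.** Regard $\Omega=\Omega_0=\mathbb C$ as a real Hilbert space with $\langle x,y\rangle=\operatorname{Re}(x\bar y)$. Let $\varepsilon=1/100$ and $b=\lambda+i/5$ with $0\le\lambda\le1/25$, so that $4.9\le1/|b|\le5$. Put
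$$F(x)=x-1-bx(x-\varepsilon),\qquad[x,y]h=\big(1-b(x+y-\varepsilon)\big)h.$$
This dd has the moduli $w(t)=w_0(t)=|b|t$. Take $x_0=0$ and $x_{-1}=\varepsilon-99/b$, so that $A_0=\varepsilon I$. Conditions (3.3) and (3.4) hold with
$$\gamma_0=|x_{-1}|,\qquad\delta_0=\varepsilon,\qquad a=a_0=\frac{100}{|b|}-\gamma_0\ge\frac1{|b|}-\varepsilon\ge4.89 .$$
Also $4\delta_0(a+\gamma_0)=4/|b|\le20<a^2$, so (4.2) holds strictly and $2t_\infty<a$.

Now run (1.2). The update always satisfies
$$A_{n+1}F(x_{n+1})=-\frac{\langle y_n,F(x_n)\rangle}{\langle y_n,y_n\rangle}\,A_nF(x_{n+1}). \tag{4.3}$$
Direct calculation gives
$$x_1=\varepsilon,\quad F(x_1)=\varepsilon-1,\quad A_1h=\operatorname{Re}h+i\varepsilon\operatorname{Im}h,\quad x_2=1,\quad F(x_2)=-(1-\varepsilon)b.$$
By (4.3),
$$s:=x_3-x_2=\kappa\Big(\lambda+\frac i{500}\Big),\qquad\kappa=\frac{(1-\varepsilon)(1-\lambda)}{|1-b|^2}\in(0,2).$$
Since $0<|s|<1$ and $|b|<1/4$, the vector $y_2=s\big(1-b(2-\varepsilon+s)\big)$ is nonzero. Moreover,
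$$\frac{\langle y_2,b\rangle}\kappa=\lambda^2+\frac1{2500}-|b|^2\Big((2-\varepsilon)\lambda+\kappa\big(\lambda^2-500^{-2}\big)\Big).$$
The right side is continuous in $\lambda$. It is positive at $\lambda=0$, and at $\lambda=1/25$ it is at most $(1.25-1.99)/625<0$. Choose $\lambda$ at which it vanishes.

Then $y_2\perp F(x_2)$, so (4.3) gives $A_3F(x_3)=0$ and $x_4=x_3$. However,
$$|F(x_3)|^2=|F(x_2)|^2+|y_2|^2>0.$$
Thus BM stalls at a point that is not a solution, and its next update is undefined.

**Example 4.3.** Let $F(x)=x^2$ on $\mathbb R$, with $[x,y]=x+y$ and $w(t)=w_0(t)=t$. Take
$$x_{-1}=2,\quad x_0=1,\quad\gamma_0=1,\quad\delta_0=\tfrac13,\quad a=a_0=2.$$
Conditions (3.3), (3.4) and (4.2) hold with equality, so $2t_\infty=a_0$. Identity (1.3) holds because the dimension is one. The iterates converge to $x^\star=0$, but $[0,0]=0$, so no $A_\infty$ satisfies $A_\infty[x^\star,x^\star]=I$.

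With the same data on $\Omega=\Omega_0=(1/2,3)$, every hypothesis of Theorem 3.1 except the inclusion of the ball holds, and (1.1) has no solution.

## Conclusion

Under the identity (1.3) and the domain assumption, both implicit in the original argument, the theorem of Argyros and George follows from Lemma 2.2 by a single induction. The scalar condition, the uniqueness radius and the error bounds are retained. The updates converge exactly when $[x^\star,x^\star;F]$ is invertible, which is guaranteed if $2t_\infty<a_0$. Example 4.2 shows that a convergence theorem for BM without (1.3) needs different hypotheses.
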